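# Comparing Weakly Monotonic Functionals: A Dichotomy for Higher-Order Interpretations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Termination proofs by weakly monotonic algebras over $\mathbb N$ rest on inequalities between simply typed λ-terms, which must hold for all weakly monotonic functionals. We determine the complexity of checking these inequalities, for every finite set of computable monotonic operations that includes $0$, $1$ and addition. At order three the problem is $\Pi^0_1$-complete, even for linear interpretations. At higher orders there is a dichotomy. Suppose no operation becomes a bounded non-constant function when all but one of its arguments are fixed, as is the case for polynomials with max. Then every false inequality has a finite counterexample, and the problem remains $\Pi^0_1$-complete. Otherwise, for instance with min, it is $\Pi^1_{n-1}$-complete at each order $n\ge4$. In particular, there is a rule with a piecewise linear interpretation that orients it if and only if every real is constructible. In contrast, whether a linear max/min inequality in normal form holds for all instantiations of its base type is in coNP, at every order.

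## 1. Introduction

Interpretation in a weakly monotonic algebra is the main semantic method for proving termination of higher-order rewriting. It goes back to Gandy [9] and van de Pol [20]. Kop and van Raamsdonk [12] made it part of their dynamic dependency pair approach for Algebraic Functional Systems (AFSs). In every version of the method, one chooses an interpretation and then checks that certain inequalities hold for *all* weakly monotonic functionals.

This check is not a formality. The running example of [12] depends on inequalities like
$$F(x)\le\max(x,F(F(x))),$$
which need a case distinction. With multiplication the check is undecidable by Hilbert's tenth problem. For linear interpretations of second-order systems it is decidable, and one may hope that this extends to all orders. One may also wonder whether the uncountable function spaces matter, or whether finite tables would do.

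This paper answers both questions for algebras over $\mathbb N$. The answers depend on one property of the arithmetical operations: whether they provide a *cap*, a bounded non-constant function such as $\min(x,1)$. Figure 1 shows the most common cases.

| Operations (with or without max) | order 2 | order 3 | order $n\ge4$ |
|---|---|---|---|
| $0,1,+$ | coNP | $\Pi^0_1$ | $\Pi^0_1$ |
| $0,1,+,\cdot$ | $\Pi^0_1$ | $\Pi^0_1$ | $\Pi^0_1$ |
| $0,1,+,\min$ | coNP | $\Pi^0_1$ | $\Pi^1_{n-1}$ |

*Figure 1: Complexity of validity, for inequalities in normal form. Each problem is complete for the class shown. The first column is known in substance.*

Thus decidability is lost at order three, without any multiplication. For polynomials, nothing further is lost at higher orders: a false inequality always has a finite counterexample. With min, however, a single quantifier-free inequality can express any sentence of second-order arithmetic. Checking an interpretation is then far harder than termination itself, which is $\Pi^0_2$ for finite AFSs.

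These results concern the checking of a *given* interpretation. We do not classify the problem whether a suitable interpretation exists.

***Paper Setup.*** Section 2 discusses earlier work, and Section 3 gives the definitions and the main theorem. Section 4 treats linear constraints of order two and three. Finite counterexamples are constructed in Section 5, and Section 6 treats operations with a cap. In Section 7 we return to AFSs, and give a decision procedure for constraints that must hold at all type instances.

## 2. Background and Related Work

*In this section we compare our results with earlier work, and say where our techniques come from.*

***Interpretations in rewriting.*** Fuhs and Kop [8] define higher-order polynomials, and automate them for second-order AFSs by sufficient criteria. Van der Weide, Vale and Kop [24] certify such proofs in Coq, and point to polynomial inequalities as the reason why checking is incomplete. Interpretations with max and min are used for first-order rewriting in [7]. Mitterwallner, Middeldorp and Thiemann [16] show that the *existence* of a linear first-order interpretation is undecidable; checking one is easy. Czajka and Kop [3] extend interpretations to polymorphic systems.

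***Inequalities between functionals.*** For pure λ-terms, equality in the full type hierarchy over $\mathbb N$ is βη-convertibility (Friedman [6]), and finite counterexamples suffice (Statman [23]). Moss and Icard [17] study completeness of inequational reasoning over preordered type structures, where the base order is not fixed. Monotonic functions on chains, with composition, max and min, have a decidable equational theory and the finite model property [2]. Lim and Ziegler [14] characterise equality of second-order polynomials. We know of no earlier classification of inequalities over $\mathbb N$ beyond order two.

***Techniques.*** Proposition 4.1 is the standard reduction of Ackermann [1], in its version for monotonic functions [22]. That discontinuous functionals yield number quantifiers is an idea of Grilliot [10], and Escardó [5] defines a quantifier using primitive recursion. We have neither recursion nor negation available, and use a different construction. The bounds of Section 6.4 adapt the associates of Kleene and Kreisel, and Lemma 6.3 is a monotonic counterpart of Kreisel's representation of analytical predicates; see [13, 18]. The logical relation in Lemma 6.6 follows Friedman [6].

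## 3. Preliminaries

*In this section we define constraints, relate them to AFSs, and state the main theorem.*

***Functionals.*** As in [12], all base types are interpreted in the same set, so we use a single base type $\iota$. A type $\sigma_1\Rightarrow\dots\Rightarrow\sigma_r\Rightarrow\iota$ has *order* $0$ if $r=0$, and otherwise one more than the largest order of a $\sigma_i$. Let $\mathsf{WM}_\iota=\mathbb N$. Let $\mathsf{WM}_{\sigma\Rightarrow\tau}$ be the set of all weakly monotonic functions from $\mathsf{WM}_\sigma$ to $\mathsf{WM}_\tau$, ordered pointwise.

***Expressions and Constraints.*** We fix a finite set $\mathcal O$ of *operations*: computable weakly monotonic functions $\mathbb N^r\to\mathbb N$, including $0$, $1$ and $+$. An *expression* is a simply typed λ-term with constants for the operations and for the numerals. Its value $[\![p]\!]_\alpha$ under a valuation $\alpha$ in $\mathsf{WM}$ is defined as usual.

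A *constraint* is an inequality $p\le q$ between expressions of base type. It is *valid* if it holds under all valuations. It has *order at most $n$* if its free variables have order below $n$. We write $\mathrm{Val}_n(\mathcal O)$ for the set of valid constraints of order at most $n$.

Expressions may be taken in η-long β-normal form. An *atom* is a normal expression $X(a_1,\dots,a_r)$ of base type headed by a variable, where $r=0$ is allowed. Each argument $a_i$ has the form $\lambda\vec x.\,t_i$, with a *body* $t_i$ of base type. A *layer* is a term built from numerals, operations and distinct placeholders. Every normal expression of base type consists of a layer whose placeholders are filled with its *maximal atoms*.

***Constraints from AFSs.*** An *$\mathcal O$-interpretation* assigns a closed expression $\mathcal J_f$ to each function symbol $f$. In [12, Section 7.1], an application $s\cdot t$ is interpreted as $\max([\![s]\!]([\![t]\!]),[\![t]\!](\vec0))$. After supplying fresh arguments, a requirement $l\succeq r$ or $l\succ r$ is therefore a constraint over $\mathcal O\cup\{\max\}$. We define the order of the requirement to be that of this constraint. Second-order AFSs give requirements of order at most two.

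Conversely, let $p\le q$ be a constraint with free variables $\vec x$, and put $m=\sum_i x_i(\vec0)$. Choose
$$\mathcal J_f=\lambda\vec x.\,q+m,\qquad \mathcal J_g=\lambda\vec x.\,p+m .$$
The rule $f(\vec x)\to g(\vec x)$ is weakly oriented exactly if $p\le q$ is valid. The summand $m$ ensures the subterm conditions of [12].

***Systems.*** A *system* is a finite set of strict inequalities between expressions of base type. Weak inequalities and equations serve as abbreviations. For a variable $H$ with $r$ arguments of base type, write
$$H^-(\vec a,\vec b)=\sum_{i=1}^rH(a_1,\dots,a_{i-1},b_i,a_{i+1},\dots,a_r).$$

**Lemma 3.1.** *If $H$ is weakly monotonic and $H(\vec a)>H^-(\vec a,\vec b)$, then $a_i>b_i$ for all $i$. The converse holds for $H(\vec a)=(r+1)^{a_1+\dots+a_r}$.*

*Proof.* If $a_i\le b_i$, the $i$-th summand alone is at least $H(\vec a)$. For the converse, each of the $r$ summands is at most $H(\vec a)/(r+1)$. ∎

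Hence a system $p_1>q_1,\dots,p_r>q_r$ is solvable if and only if the constraint $H(\vec p)\le H^-(\vec p,\vec q)$, with $H$ fresh, is invalid. We will use systems for all lower bounds.

***Finite Functionals.*** Every number is a finite functional. At a functional type, a *test* on arguments $g_1,\dots,g_r$ is a condition $g_i(\vec w)\ge d$, with $\vec w$ finite functionals. A *step* returns a fixed number if finitely many given tests succeed, and $0$ otherwise. A *finite functional* is a maximum of finitely many steps.

Finite functionals are weakly monotonic and have finite descriptions. The value of a normal expression of base type under a valuation by finite functionals is computable, by recursion on the expression.

**Definition 3.2 (Cap).** A *section* of an operation is a unary function obtained by fixing all arguments but one. A *cap* is a section which is bounded and not constant. The set $\mathcal O$ is *cap-free* if none of its operations has a cap.

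Addition, multiplication, max, $2^x$, $\lfloor x/2\rfloor$ and $\max(x-1,0)$ have no cap. The operation min has one, and so does the test "if $x>0$ then $y$ else $0$".

**Theorem 3.3 (Dichotomy).** *Let $\mathcal O$ be a finite set of computable weakly monotonic operations on $\mathbb N$ that includes $0$, $1$ and $+$.*

1. *Every invalid constraint of order at most three is refuted by finite functionals, and $\mathrm{Val}_3(\mathcal O)$ is $\Pi^0_1$-complete.*
2. *If $\mathcal O$ is cap-free, then every invalid constraint is refuted by finite functionals, and $\mathrm{Val}_n(\mathcal O)$ is $\Pi^0_1$-complete for all $n\ge3$.*
3. *If $\mathcal O$ has a cap, then $\mathrm{Val}_n(\mathcal O)$ is $\Pi^1_{n-1}$-complete for all $n\ge4$.*

Completeness is with respect to many-one reductions. Parts 1 and 2 follow from Theorems 4.3 and 5.1, because finite counterexamples can be enumerated. Part 3 follows from Theorems 6.4 and 6.7.

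## 4. Linear Constraints of Order Two and Three

*In this section we recall why linear constraints of order two are decidable, and show that those of order three are not.*

**Proposition 4.1.** *If $\mathcal O\subseteq\{0,1,+,\max,\min\}$, then validity of normal constraints of order at most two is coNP-complete.*

*Proof.* Such a constraint contains no binders. Introduce an unknown for the value of each atom. An assignment to these unknowns comes from a valuation exactly if, for all atoms $F(\vec s)$ and $F(\vec t)$, either $F(\vec s)\le F(\vec t)$ or some $s_i>t_i$. For sufficiency, let $F(\vec x)$ be the largest value assigned at a point below $\vec x$, or $0$ if there is none. Guessing these alternatives and the outcome of each max and min leaves an integer linear program. Solvability of such programs is in NP [19].

For hardness, take a propositional formula in conjunctive normal form and use a number variable for each literal. Require $x+\bar x<2$ for complementary literals, and that the sum of each clause is positive. ∎

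At order three, monotonicity has a new consequence: from $A(a)>A(b)$ we obtain a point where $a$ exceeds $b$. If $A$ occurs again in $b$, this point can create a new inequality of the same form. Two variables can in this way drive an induction.

**Lemma 4.2.** *Let $p,q$ be expressions of type $\iota\Rightarrow\iota$, and let $K$ be a number variable. There is a system, with new variables of order at most two and no further operations than $0,1,+$, such that a valuation extends to a solution if and only if $p(n)>q(n)$ for all $n\le K$.*

*Proof.* Take new variables $T$, $G$, $H$ with one, three and five number arguments, and $A,E:(\iota\Rightarrow\iota\Rightarrow\iota)\Rightarrow\iota$. Put $B=y+y'+K+2$ and
$$\begin{aligned}
L(x,x')&=\lambda yy'.\,G(y+x',\;y'+x+2,\;1),\\
\vec a(y,y')&=(K+1,\;K+1,\;y+y'+1,\;p(y),\;E(L(y,y'))+T(y+1)),\\
\vec b(x,x',y,y')&=(y+x',\;y'+x,\;K,\;q(y),\;0),\\
U(x,x')&=\lambda yy'.\,H^-(\vec a(y,y'),\vec b(x,x',y,y')),\\
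Y&=\lambda yy'.\,G(K,B,1)+G(B,K,1)+G(B,B,A(U(y,y'))).
\end{aligned}$$
The system is
$$T(K)=0,\qquad A(U(0,K))=0,\qquad A(\lambda yy'.\,H(\vec a(y,y')))>0,\qquad E(Y)=0 .$$

Consider a solution, and suppose that $n\le K$ and $A(U(n,K-n))=0$. This holds for $n=0$. By the third condition there are $y,y'$ with $H(\vec a(y,y'))>U(n,K-n)(y,y')$. Lemma 3.1 gives five strict inequalities. The first three say $y\le n$, $y'\le K-n$ and $y+y'\ge K$, so $(y,y')=(n,K-n)$. The fourth then says $p(n)>q(n)$.

If $n<K$, then $T(n+1)=0$, and the fifth inequality gives $E(L(n,K-n))>0=E(Y)$. So there are $y,y'$ with
$$G(y+K-n,\;y'+n+2,\;1)>Y(y,y').$$
The first two arguments on the left are at most $B$. Comparing with the three summands of $Y$, we obtain
$$y+K-n>K,\qquad y'+n+2>K,\qquad A(U(y,y'))=0 .$$
Thus $y\ge n+1$ and $y'\ge K-n-1$, and by monotonicity $A(U(n+1,K-n-1))=0$. By induction, $p(n)>q(n)$ for all $n\le K$.

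Conversely, suppose $p(n)>q(n)$ for all $n\le K$. Take $H$ from Lemma 3.1. Let the other new variables take values in $\{0,1\}$, with

- $T(x)=1$ iff $x>K$;
- $G(x,y,z)=1$ iff $x>K$, $y>K$ and $z>0$;
- $E(Z)=1$ iff $Z(n,K-n)>0$ for some $n\le K$;
- $A(Z)=1$ iff $Z(n,K-n)\ge H(\vec a(n,K-n))$ for all $n\le K$.

For $n<K$ the function $L(n,K-n)$ is positive at $(n+1,K-n-1)$, and $T(K+1)=1$. So at $(x,x')=(y,y')=(n,K-n)$ with $n\le K$, all five components of $\vec a$ exceed those of $\vec b$. Lemma 3.1 gives $A(U(n,K-n))=0$, and therefore $Y(n,K-n)=0$. All four conditions follow. ∎

**Theorem 4.3.** *$\mathrm{Val}_3(\{0,1,+\})$ is $\Pi^0_1$-hard.*

*Proof.* Solvability of Diophantine equations over $\mathbb N$ is $\Sigma^0_1$-complete [15]. Since $z=xy$ is equivalent to $(x+y)^2=x^2+y^2+z+z$, it suffices to consider finite sets of equations $x=1$, $x+y=z$ and $x^2=y$.

Take new variables $K:\iota$ and $S:\iota\Rightarrow\iota$. Require $S(0)=0$, and use Lemma 4.2 twice to require $S(n+1)=S(n)+n+n+1$ for all $n\le K$. Replace each equation $x^2=y$ by $x\le K$ and $S(x)=y$. The resulting system is solvable exactly if the equations are. ∎

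## 5. Finite Counterexamples

*In this section we show that finite functionals suffice at order three, and at all orders if there is no cap.*

**Theorem 5.1.** *Let $p\le q$ be invalid. If it has order at most three, or if $\mathcal O$ is cap-free, then it is refuted by a valuation that uses only finite functionals.*

### 5.1. Intuition

Starting from a counterexample, we want finite functionals for which $p$ is no smaller and $q$ is no larger. Whenever an atom $X(\vec a)$ from $p$ exceeds an atom $X(\vec b)$ from $q$, we must keep a witness that $\vec a\not\le\vec b$. Substituting this witness produces new atoms on both sides, and these need witnesses of their own.

As long as the witnesses are numbers, Dickson's lemma keeps the process finite. There is no such lemma for functions. Instead, we will make functional witnesses that are introduced late grow much faster than earlier ones, outside the region that matters. Without a cap, this growth is visible in every argument that really contains such a witness. It then separates that argument from all earlier ones at no further cost.

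### 5.2. Witnesses

Fix a valuation under which $p>q$, with $p$ and $q$ normal. We extend expressions with *parameters*. A parameter $X$ is a new constant with a type, a value in $\mathsf{WM}$ and a *level* $\ell(X)\in\mathbb N$. It may head an atom. The free variables of the constraint become the parameters of level $0$, which form the set $W_0$.

An expression is *closed* if it has no free variables, and then $[\![t]\!]$ is its value. The *size* $|t|$ counts occurrences of operations, variables and parameters, but not numerals or binders. For $a=\lambda\vec x.\,t$ and parameters $\vec w$, write $a[\vec w]$ for $t[\vec x:=\vec w]$.

We define finite sets $W_j$ of parameters of level $j$, and finite sets $Q_j$ of closed expressions, beginning with $Q_0=\{q\}$. For each atom $t=X(\vec b)$ in $Q_j$, consider all closed atoms $e=X(\vec a)$ that have size at most $|p|$, use only parameters of level at most $j$, and satisfy $[\![e]\!]>[\![t]\!]$.

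Apart from their numerals, these atoms have finitely many shapes. By Dickson's lemma [4], every subset of $\mathbb N^r$ has finitely many minimal elements. So each such $e$ arises from one of finitely many by increasing numerals. For each of these finitely many, monotonicity of $X$ gives an index $i$ and arguments at which $a_i$ exceeds $b_i$. We add parameters for these arguments to $W_{j+1}$. Note that increasing the numerals in $a_i$ preserves the inequality.

Let $Q_{j+1}$ consist of the arguments $t_i$ of all $f(\vec t)\in Q_j$ with $f$ an operation, and of all $b_i[\vec w]$ with $X(\vec b)\in Q_j$ and $\vec w$ from $W_{j+1}$. Sizes decrease, so the construction stops before stage $J=|q|+2$. Let $W=\bigcup_jW_j$.

For an atom $e=X(\vec a)$, let $\ell(e)$ be the largest level of a parameter in its *arguments*, or $0$ if there is none. We have achieved:

> **(W)** Let $t=X(\vec b)\in Q_j$, and let $e=X(\vec a)$ be a closed atom over $W$ with $|e|\le|p|$, $\ell(e)\le j$ and $[\![e]\!]>[\![t]\!]$. Then $[\![a_i[\vec w]]\!]>[\![b_i[\vec w]]\!]$ for some $i$ and some $\vec w$ from $W_{j+1}$.

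Next we collect the atoms that are needed to keep $p$ large. A closed atom is *reduced* if:

- **(R1)** every closed subexpression of base type strictly inside it is a numeral;
- **(R2)** in each subexpression $f(t_1,\dots,t_r)$ with $f$ an operation, the function obtained from $f$ by fixing the arguments that are numerals depends on each remaining argument.

For closed $t$ of base type, define a finite set $M(t)$ of reduced atoms by recursion on size. The first applicable clause is used.

1. If $t$ is a numeral or an operation applied to numerals, then $M(t)=\emptyset$.
2. If $t$ has a closed strict subexpression $s$ of base type that is not a numeral, choose one and replace it by the numeral $[\![s]\!]$, giving $t_1$. Then $M(t)=M(s)\cup M(t_1)$.
3. If an argument of an operation violates (R2), replace it by $0$, giving $t_1$. Then $M(t)=M(t_1)$.
4. Otherwise $t=X(\vec a)$ is a reduced atom. Then $M(t)$ consists of $t$ and the members of all $M(a_i[\vec w])$ with $\vec w$ from $W$.

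Let $M=M(p)$. Its members have size at most $|p|$.

If the constraint has order at most three, all its bound variables have base type, and so have all parameters of positive level. By (R1), we then have $\ell(e)=0$ for all $e\in M$. In this case Section 5.3 is not needed, and we put $\mathrm{al}_X=0$ in Section 5.4.

### 5.3. Scales

Assume that $\mathcal O$ is cap-free.

**Lemma 5.2.** *Let $P$ be the layer of a body inside a reduced atom. There is a number $c$ such that $P$ tends to infinity whenever all its placeholders are at least $c$ and one of them tends to infinity.*

*Proof.* We use induction on $P$. The claim is clear for placeholders and numerals. Let $P=f(P_1,\dots,P_r)$. By (R1), each $P_j$ that is not a numeral contains a placeholder. So it is arbitrarily large when all placeholders are sufficiently large.

Consider a placeholder in $P_i$. By (R2), there are values for the other non-numeral arguments at which the section of $f$ in argument $i$ is not constant. This section is unbounded, since it is not a cap. Choose $c$ large enough for the induction hypotheses, and so that the other arguments are at least these values. ∎

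The *depth* of an atom is one more than the largest depth of an atom strictly inside it, or $1$ if there is none. Choose $D\ge2$ above the depth of all members of $M$. Then choose numbers
$$0=d_1\le c_1<d_2\le c_2<\dots<d_{D+J}\le c_{D+J}$$
from left to right, as follows.

- $c_1$ is at least $[\![e]\!]$ for all $e\in M$, and is large enough for Lemma 5.2 for all bodies inside members of $M$.
- $d_{h+1}$ exceeds $P(c_h,\dots,c_h)$ for every layer $P$ of a body inside $q$.
- $c_{h+1}$ is so large that the layer of any body inside a member of $M$ has value at least $d_{h+1}$ when all its placeholders are at least $c_1$ and one is at least $c_{h+1}$.

The *scale* of a number $v$ is the largest $h$ with $d_h\le v$. For $1\le r\le D$ we define a finite functional $\top_r$ of each type, by induction on types:
$$\|\vec g\|_r=\max\big(\{r\}\cup\{\text{scale of }g_i(\top_r,\dots,\top_r)\}_i\big),\qquad \top_r(\vec g)=c_{\|\vec g\|_r}.$$
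At base type this gives $\top_r=c_r$. For $h>r$, the condition $\|\vec g\|_r\ge h$ is a disjunction of tests.

For a parameter $X$, the *alarm* $\mathrm{al}_X(\vec g)$ is the maximum of $0$ and the following numbers:

- **(A1)** $c_h$, whenever $r<h\le D$ and $\|\vec g\|_r\ge h$;
- **(A2)** $c_h$ with $h=\max(D+\ell(X),\|\vec g\|_D)$, provided $\|\vec g\|_r\ge D$ for some $r<D$.

This is a finite functional. Clause (A1) passes on a large value found in the arguments. Clause (A2) reveals the level of $X$.

### 5.4. The Finite Valuation

By induction on the order of $X\in W$, we define a finite functional $X'$. Let $X'(\vec g)$ be the maximum of $\mathrm{al}_X(\vec g)$ and of the values $[\![e]\!]$ of all $e=X(\vec a)\in M$ that satisfy:

- **(T1)** $g_i(\vec w')\ge[\![a_i[\vec w]]\!]$ for all $i$ and all $\vec w$ from $W$;
- **(T2)** $\ell(e)=0$ or $\|\vec g\|_D\ge D+\ell(e)$.

Write $t'$ for the value of $t$ when each parameter $X$ is read as $X'$. The next two lemmas concern the cap-free case.

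**Lemma 5.3.** *If $e=X(\vec a)\in M$ and $\ell(e)>0$, then $\|\vec a'\|_D\ge D+\ell(e)$.*

*Proof.* Let $s=Y(\vec u)$ be an atom of depth $r$ strictly inside $e$. By (R1) it has a free variable. Give each free variable $x$ of $s$ a value $\top_{h(x)}$ with $r<h(x)\le D$, and let $h$ be the largest $h(x)$.

*First claim: $s'\ge c_h$, and if $Y$ is a parameter then $\|\vec u'\|_r\ge h$.*

We use induction on $s$. If $Y$ is a variable with $h(Y)=h$, the claim is immediate. Otherwise a variable $x$ with $h(x)=h$ occurs in some $u_i$. Put $k=r$ if $Y$ is a parameter, and $k=h(Y)$ if it is a variable. Evaluate $u_i$ at $\top_k,\dots,\top_k$. The maximal atoms of its body have depth below $r\le k$, so the induction hypothesis applies to them. All have value at least $c_1$, and one that contains $x$ has value at least $c_h$. By the choice of $c_h$, we get $\|\vec u'\|_k\ge h$. Now (A1), or the definition of $\top_k$, gives $s'\ge c_h$.

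*Second claim: if all $h(x)=D$ and a parameter of level $\ell$ occurs in $s$, then $s'\ge c_{D+\ell}$.*

Again we use induction on $s$. Suppose the parameter occurs in some $u_i$, and evaluate $u_i$ at $\top_D,\dots,\top_D$. All maximal atoms of the body have value at least $c_1$ by the first claim. One has value at least $c_{D+\ell}$ by the induction hypothesis. So $\|\vec u'\|_D\ge D+\ell$. This settles the case that $Y$ is a variable. If $Y$ is a parameter, the first claim shows that the proviso of (A2) holds. Then (A2) gives the bound, whether the parameter is $Y$ itself or occurs in an argument.

Finally, some $a_i$ contains a parameter of level $\ell(e)$. Evaluating $a_i$ at $\top_D,\dots,\top_D$ and using both claims in the same way proves the lemma. ∎

**Lemma 5.4.** *If $X(\vec b)\in Q_j$, then $\mathrm{al}_X(\vec b')=0$ and $\|\vec b'\|_D\le D+j$.*

*Proof.* Put $\beta(h)=h$ for $h<D$, and $\beta(D)=D+j$. Let $s=Y(\vec u)$ be an atom inside $q$ in which some free variables have been replaced by parameters of level at most $j$. Give each remaining free variable a value $\top_k$ with $k\le h$, where $1\le h\le D$. We prove by induction on $s$, for all $h$ at once, that
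$$\|\vec u'\|_r\le\beta(\max(h,r))\ \text{ for all } r\le D,\qquad\text{and}\qquad s'\le c_{\beta(h)} .$$

For the first inequality, apply the induction hypothesis with $\max(h,r)$ to the maximal atoms of the bodies of $\vec u$, and use the choice of the numbers $d$.

If $Y$ is a variable, the second inequality follows from the definition of $\top_k$. Let $Y$ be a parameter. Members of $M$ contribute at most $c_1$ to $s'$. If $h=D$, the alarm is at most $c_{D+j}$. If $h<D$, then $\|\vec u'\|_r\le\max(h,r)<D$ for all $r<D$. So (A2) does not apply, and (A1) contributes at most $c_h$.

For the closed atom $X(\vec b)$, take $h=1$. Then $\|\vec b'\|_r\le r$ for all $r<D$, so neither clause of the alarm applies. Moreover $\|\vec b'\|_D\le D+j$. ∎

*Proof of Theorem 5.1.* We first show $t'\ge[\![t]\!]$ for every $t$ met in the recursion that defines $M(p)$. Clause 1 is trivial. In clause 2 we have $s'\ge[\![s]\!]$, so $t'\ge t_1'\ge[\![t_1]\!]=[\![t]\!]$. The replacement in clause 3 changes neither value. In clause 4, the arguments $\vec a'$ satisfy (T1) for $t$ by the induction hypothesis. They satisfy (T2) by Lemma 5.3, or because $\ell(t)=0$. Hence $t'\ge[\![t]\!]$.

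Next we show $t'\le[\![t]\!]$ for $t\in Q_j$, by downward induction on $j$. Numerals and operations are immediate. Let $t=X(\vec b)$. The alarm is $0$, by Lemma 5.4 or by definition. Suppose that some $e=X(\vec a)\in M$ with $[\![e]\!]>[\![t]\!]$ contributes to $t'$. Then $\ell(e)\le j$, by (T2) and Lemma 5.4, or because $\ell(e)=0$. By (W) and the induction hypothesis there are $i$ and $\vec w$ with
$$b_i'(\vec w')\le[\![b_i[\vec w]]\!]<[\![a_i[\vec w]]\!],$$
which contradicts (T1).

Therefore $p'\ge[\![p]\!]>[\![q]\!]\ge q'$. The functionals $X'$ with $X\in W_0$ are the required counterexample. ∎

## 6. Constraints with a Cap

*In this section we show that with a cap, five conditions define the number quantifiers, and each further order adds one set quantifier. We also prove the matching upper bound.*

### 6.1. Number Quantifiers

Let $f$ be a cap, and choose $c$ such that $f(c)$ is its maximum. All systems in this section contain the conditions
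$$G(f(0))=0,\qquad G(f(c))=1,\qquad G'(1)=0,\qquad G'(2)=1$$
on two new variables. These conditions are solvable. Define
$$\mathrm{sg}(t)=G(f(c\cdot t)),\qquad s\vee t=\mathrm{sg}(s+t),\qquad s\wedge t=G'(\mathrm{sg}(s)+\mathrm{sg}(t)),$$
where $c\cdot t$ is a repeated sum. In every solution $\mathrm{sg}(t)=\min(t,1)$. Reading positive numbers as *true*, the operators $\vee$ and $\wedge$ are the usual connectives, with values in $\{0,1\}$.

Let $\theta_n(m)=1$ if $m>n$, and $\theta_n(m)=0$ otherwise. The *name* of $n$ is the pair $\langle n\rangle=(n,\theta_n)$. Its first component increases with $n$ and its second decreases, so the names form an antichain.

Let $\pi=\iota\Rightarrow(\iota\Rightarrow\iota)\Rightarrow\iota$. Call $Z\in\mathsf{WM}_\pi$ a *predicate* if its values are in $\{0,1\}$ and always $Z(m,\eta)=Z(m,\mathrm{sg}\circ\eta)$. Define predicates $L_n$ and $U_n$ by
$$L_n(m,\eta)=1\iff m\ge n\text{ and }\eta(n+1)>0,\qquad U_n(m,\eta)=1\iff m>n\text{ or }\eta(n)>0 .$$
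The first condition says $(m,\eta)\ge\langle n\rangle$. The second fails exactly if $(m,\mathrm{sg}\circ\eta)\le\langle n\rangle$. Thus, for every predicate $Z$,
$$Z\langle n\rangle=1\iff Z\ge L_n,\qquad Z\langle n\rangle=0\iff Z\le U_n.\tag{$*$}$$

The expressions
$$L^+(x,\theta)=\lambda m\eta.\,\theta(m)\wedge\eta(x+2),\qquad U(x,\theta)=\lambda m\eta.\,\theta(m)\vee\eta(x)$$
have values $L_{n+1}$ and $U_n$ at $(x,\theta)=\langle n\rangle$. For variables $A,E:\pi\Rightarrow\iota$, which have order three, consider:
$$\begin{aligned}
&\text{(Q1)}&&E(\lambda x\theta.\,\mathrm{sg}(\theta(1)))>0,\\
&\text{(Q2)}&&E(\lambda x\theta.\,\mathrm{sg}(A(U(x,\theta))))=0,\\
&\text{(Q3)}&&A(\lambda x\theta.\,\mathrm{sg}(E(L^+(x,\theta))))>0,\\
&\text{(Q4)}&&A(\lambda x\theta.\,\mathrm{sg}(\theta(x+1)))>0,\\
&\text{(Q5)}&&E(\lambda x\theta.\,\mathrm{sg}(\theta(x)))=0.
\end{aligned}$$
In each condition, the argument of the outer variable is a predicate.

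**Lemma 6.1 (Quantifiers).** *Conditions (Q1)–(Q5) are solvable. In every solution and for every predicate $Z$,*
$$A(Z)>0\iff\forall n.\ Z\langle n\rangle=1,\qquad E(Z)>0\iff\exists n.\ Z\langle n\rangle=1 .$$

*Proof.* For a solution, let $A(Z)$ and $E(Z)$ be $1$ if $Z$ is positive at all names, respectively at some name, and $0$ otherwise. The conditions follow from $L_n\langle n\rangle=1$ and $U_n\langle n\rangle=0$.

Now take any solution. We show $E(L_n)>0$ and $A(U_n)=0$ for all $n$. Condition (Q1) says $E(L_0)>0$. If $E(L_n)>0$, then the argument in (Q2) is not above $L_n$. By $(*)$ it is $0$ at $\langle n\rangle$, so $A(U_n)=0$. Then the argument in (Q3) is not below $U_n$. By $(*)$ it is $1$ at $\langle n\rangle$, so $E(L_{n+1})>0$.

It follows from $(*)$ that $E(Z)>0$ if $Z$ is $1$ at some name, and that $A(Z)=0$ if $Z$ is $0$ at some name.

Suppose $Z$ is $1$ at all names. If $\theta(x+1)>0$, then $Z(x,\theta)\ge L_x(x,\theta)=1$. So $Z$ is above the argument in (Q4), and $A(Z)>0$. Dually, suppose $Z$ is $0$ at all names. If $\theta(x)=0$, then $Z(x,\theta)\le U_x(x,\theta)=0$. So $Z$ is below the argument in (Q5), and $E(Z)=0$. ∎

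**Example 6.2.** Conditions (Q1)–(Q5) have no solution in finite functionals. Indeed, a finite $A$ inspects its argument at finitely many points $(m,\eta)$. If $n$ is at least all these $m$, then $U_n$ is at least the argument in (Q4) at each of them, because $\eta(m+1)>0$ implies $\eta(n)>0$ for $n>m$; so choose $n$ above all these $m$. Then $A(U_n)>0$, contrary to the proof above.

### 6.2. Arithmetic

From now on our systems include (Q1)–(Q5). An *index* $i$ is a pair of variables $i:\iota$ and $\theta_i:\iota\Rightarrow\iota$, which is meant to range over names. A *formula* is an expression of base type, regarded as true if it is positive. For a formula $\varphi$, put
$$\forall i.\varphi=A(\lambda i\theta.\,\mathrm{sg}(\varphi[\theta_i:=\mathrm{sg}\circ\theta])),$$
and define $\exists i.\varphi$ in the same way with $E$. By Lemma 6.1 these quantifiers have their intended meaning, whatever the values of the other variables in $\varphi$.

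For an expression $t$ and an index $i$, the formula $t>i$ is $\theta_i(t)$, and $t\ge i$ is $\theta_i(t+1)$. A system may *assert* a formula without free indices by $\varphi>0$, and *deny* it by $\varphi=0$.

***Relations.*** A *relation variable* is a variable $R$ of order two that takes a number of indices as arguments. Every relation on $\mathbb N$ is the restriction to names of some weakly monotonic $R$. To see this, let $R$ be $1$ exactly at the points above the names of a tuple in the relation, and use that names form an antichain.

Let $\varphi$ be a formula whose free variables are indices $\vec i$ and unknowns of the system. Take a new relation variable $R$, assert $\forall\vec i.(\varphi\vee R(\vec i))$, and deny $\exists\vec i.(\varphi\wedge R(\vec i))$. Then $R$ is the negation of $\varphi$ on names, and the other unknowns are not restricted.

We can therefore express all first-order formulas over $(\mathbb N,<)$ with relation variables. The graphs of addition and multiplication are the unique relations satisfying their recursion equations, so we can require two relation variables to denote them. Hence, if a unary relation variable denotes a set $X$, every relation arithmetical in $X$ is given by a formula. The auxiliary conditions can be met for every $X$.

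***Maxima.*** Let $Z_v=\lambda\eta.\,\mathrm{sg}(\eta(v))$, and note that $Z_v\le Z_w$ iff $v\le w$. We take a variable $\mu$ of order three, and require $\mu(m,Z_v)=v$ for all $v\le m$. To do so, we assert the first and deny the second of
$$\forall m\forall v.\,(v>m\;\vee\;\mu(m,Z_v)\ge v),\qquad\exists m\exists v.\,(m\ge v\;\wedge\;\mu(m,Z_v)>v).$$
A solution is $\mu(m,Z)=\max(\{0\}\cup\{v\le m\mid Z\ge Z_v\})$.

For a formula $\varphi$ with a free index $c$, put
$$\max\nolimits_{c\le t}\varphi=\mu\Big(t,\ \lambda\eta.\,\mathrm{sg}\big(\exists c.\,(\eta(c)\wedge(\varphi\vee0\ge c))\big)\Big).$$
Suppose every $c$ that satisfies $\varphi$ is at most $t$. Let $v$ be the largest such $c$, or $0$ if there is none. Since $\eta$ is weakly monotonic, the second argument of $\mu$ equals $Z_v$. So the expression has value $v$.

### 6.3. Set Quantifiers

Set quantifiers arise from the requirement that functionals take finite values. Let $V_0=\mathbb N$, and let $V_{k+1}$ be the set of weakly monotonic functions $V_k\to\mathbb N$. So $V_k$ is the space $\mathsf{WM}_\sigma$ for a type $\sigma$ of order $k$.

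A *fact* of rank $0$ is a number. A fact of rank $k+1$ is a pair $(F,c)$ of a finite set $F$ of facts of rank $k$ and a number $c$. We define the *trace* of $x\in V_k$, and an element $b_F\in V_k$ for each finite set $F$ of facts of rank $k$. Throughout, $\max\emptyset=0$.
$$\begin{array}{lll}
\text{rank }0:&\mathrm{Tr}(x)=\{c\mid c\le x\},&b_F=\max F;\\
\text{rank }k+1:&\mathrm{Tr}(x)=\{(F,c)\mid x(b_F)\ge c\},&b_G(y)=\max\{c\mid(F,c)\in G,\ F\subseteq\mathrm{Tr}(y)\}.
\end{array}$$

We have $b_F\le x$ iff $F\subseteq\mathrm{Tr}(x)$. This is clear at rank $0$. At rank $k+1$, if $b_G\le x$ and $(F,c)\in G$, then $x(b_F)\ge b_G(b_F)\ge c$. Conversely, if $G\subseteq\mathrm{Tr}(x)$, $(F,c)\in G$ and $F\subseteq\mathrm{Tr}(y)$, then $x(y)\ge x(b_F)\ge c$.

A set of facts is *satisfiable* if it is included in a trace. For a set $S$ of facts of rank $k+1$:
$$S\text{ is satisfiable}\iff\{c\mid(F,c)\in S,\ F\subseteq\mathrm{Tr}(y)\}\text{ is bounded for every }y\in V_k.\tag{$**$}$$
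From left to right, $x(y)$ is a bound if $S\subseteq\mathrm{Tr}(x)$. From right to left, define $x(y)$ as the maximum of the displayed set.

We identify sets $X\subseteq\mathbb N$ with binary sequences, and write $\oplus$ for interleaving. A family of sets $S_X$ is *effective* if $S_X=\bigcup_nF_{X\restriction n}$ for a computable map $u\mapsto F_u$ from binary words to finite sets, which is increasing along prefixes. Any family that can be enumerated uniformly from $X$ is effective.

**Lemma 6.3.** *For $k\ge1$ and every $\Pi^1_k$ property $P$ of sets, there is an effective family $S_X$ of facts of rank $k+1$ such that $P(X)$ holds if and only if $S_X$ is satisfiable.*

*Proof.* Let $k=1$. By Kleene's normal form [21], there is a tree $T_X$ of finite sequences of numbers, uniformly computable in $X$, such that $P(X)$ holds iff $T_X$ has no infinite branch. For a sequence $s$, let $F(s)=\{(\{i\},s_i)\mid i<|s|\}$. Then $F(s)\subseteq\mathrm{Tr}(y)$ says that $s_i\le y(i)$ for all $i<|s|$. Put
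$$S_X=\{(F(s),|s|)\mid s\in T_X\}.$$
By $(**)$, this set is unsatisfiable iff some $y\in V_1$ dominates arbitrarily long members of $T_X$. By König's lemma, and because every sequence lies below a monotonic one, this happens iff $T_X$ has an infinite branch.

For the induction step, write $P(X)$ as $\neg\exists Y.\,P'(X\oplus Y)$, where $P'$ is $\Pi^1_k$. Let $S'$ and $F'$ be given for $P'$ by the induction hypothesis. Put
$$S_X=\{(F'_{(X\restriction n)\oplus u},\,n)\mid n\in\mathbb N,\ u\in\{0,1\}^n\}.$$
For $y\in V_{k+1}$, the words $u$ with $F'_{(X\restriction|u|)\oplus u}\subseteq\mathrm{Tr}(y)$ form a binary tree. By $(**)$, the set $S_X$ is unsatisfiable iff this tree is infinite for some $y$. By König's lemma, that is the case iff $S'_{X\oplus Y}\subseteq\mathrm{Tr}(y)$ for some $Y$ and $y$. This is equivalent to $\neg P(X)$. ∎

**Theorem 6.4.** *If $\mathcal O$ has a cap and $n\ge4$, then $\mathrm{Val}_n(\mathcal O)$ is $\Pi^1_{n-1}$-hard.*

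*Proof.* Put $k=n-1\ge3$. Given a $\Sigma^1_k$ sentence $\exists X.P(X)$, we construct a system with variables of order at most $k$ that is solvable iff the sentence is true. Lemma 6.3 effectively provides a family $S_X$ of facts of rank $k$ for $P$.

Code finite sets by binary expansion and pairs by Cantor's bijection. Then members and components are at most the code that contains them. We define formulas $\mathrm{In}_j(a,y)$ and expressions $B_j(F)$, where $a$, $c$, $F$ and $G$ are indices:
$$\begin{aligned}
\mathrm{In}_0(a,y)&=(y\ge a),\\
B_0(F)&=\max\nolimits_{c\le F}(c\in F),\\
\mathrm{In}_{j+1}(a,x)&=\exists F\exists c.\,\big(a=(F,c)\;\wedge\;x(B_j(F))\ge c\big),\\
B_{j+1}(G)&=\lambda y.\,\max\nolimits_{c\le G}\exists F.\,\big((F,c)\in G\;\wedge\;\forall a.\,(a\notin F\vee\mathrm{In}_j(a,y))\big).
\end{aligned}$$
Negation is needed only for arithmetical relations between indices, so Section 6.2 applies. By induction on $j$, in every solution $\mathrm{In}_j(a,y)$ says $a\in\mathrm{Tr}(y)$ for all $y\in V_j$, and $B_j(F)$ has value $b_F$.

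Take a relation variable $X$ and a variable $x$ ranging over $V_k$. Together with all auxiliary conditions, assert
$$\forall a.\,(a\notin S_X\;\vee\;\mathrm{In}_k(a,x)).$$
This system is solvable iff $S_X$ is satisfiable for some $X$, that is, iff $\exists X.P(X)$. The variable $x$ has order $k$, and all other free variables have order at most three. Lemma 3.1 turns the system into a constraint of order at most $n$. ∎

### 6.4. The Upper Bound

Validity quantifies over spaces larger than the continuum, so it is not evident that it is analytical at all. We reduce it to countable structures.

A *structure* $\mathcal D$ has $\mathcal D_\iota=\mathbb N$, and $\mathcal D_{\sigma\Rightarrow\tau}$ is a set of weakly monotonic functions from $\mathcal D_\sigma$ to $\mathcal D_\tau$, ordered pointwise. We require that it contains the operations and the combinators $\mathsf S$ and $\mathsf K$, so that all expressions can be evaluated. An example is $\mathsf{WM}$.

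A *bound* of type $\sigma_1\Rightarrow\dots\Rightarrow\sigma_r\Rightarrow\iota$ is a tuple $(\Phi_1,\dots,\Phi_r;c)$, where $c\in\mathbb N$ and each $\Phi_i$ is a finite set of bounds of type $\sigma_i$. An element $x$ of a structure *obeys* it if $x(\vec y)\le c$ whenever each $y_i$ in that structure obeys all of $\Phi_i$. Let $\mathrm{Th}(x)$ be the set of bounds that $x$ obeys. Note that $z\le x$ implies $\mathrm{Th}(x)\subseteq\mathrm{Th}(z)$.

A set $S$ of bounds is *total* if, for all total $S_1,\dots,S_r$, it contains some $(\vec\Phi;c)$ with $\Phi_i\subseteq S_i$ for all $i$. At base type this means $S\ne\emptyset$. At order one it suffices to consider singletons $S_i$, so totality is arithmetical. By induction, totality is $\Pi^1_{j-1}$ at order $j\ge2$.

**Lemma 6.5.** *The following hold in $\mathsf{WM}$.*

1. *Every set $\mathrm{Th}(x)$ is total.*
2. *If $S$ is total, and each bound in $S$ is obeyed by all but finitely many of $x_0,x_1,\dots$, then this sequence has an upper bound.*

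*Proof.* We prove both parts by induction on the type.

For part 1, suppose that the total sets $S_1,\dots,S_r$ show that $\mathrm{Th}(x)$ is not total. Write $S_i$ as an increasing union of finite sets $\Phi_i^m$. Since $x$ does not obey $(\vec\Phi^m;m)$, there are $\vec y^{\,m}$ that obey $\vec\Phi^m$ and have $x(\vec y^{\,m})>m$. By part 2 at the argument types, each sequence $(y_i^m)_m$ has an upper bound $y_i$. Then $x(\vec y)>m$ for all $m$, which is impossible.

For part 2, fix $\vec y$. The sets $\mathrm{Th}(y_i)$ are total by part 1 at the argument types. So $S$ contains some $(\vec\Phi;c)$ such that $\vec y$ obeys $\vec\Phi$, and $x_m(\vec y)\le c$ for almost all $m$. Hence the pointwise supremum is finite, and it is weakly monotonic. ∎

Call a structure *$k$-total* if $\mathrm{Th}(a)$ is total for all its elements $a$ of order at most $k$.

**Lemma 6.6.** *A constraint of order at most $k+1$ is invalid if and only if it fails in some countable $k$-total structure.*

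*Proof.* Suppose it fails in $\mathsf{WM}$. View $\mathsf{WM}$ as a many-sorted first-order structure with application, order, numerals, operations and combinators. Take a countable elementary substructure containing the values of the counterexample. By elementarity its order is pointwise, so it is a structure in our sense. The constraint fails in it. Obeying a given bound is a first-order property, so the substructure is $k$-total by Lemma 6.5.

Conversely, let the constraint fail in a $k$-total structure $\mathcal D$. Let $\sim$ be the logical relation between $\mathcal D$ and $\mathsf{WM}$ that is equality at base type. Thus $a\sim x$ iff $a(\vec d)=x(\vec y)$ whenever $\vec d\sim\vec y$. By induction on types of order at most $k$, we construct for each $a$ in $\mathcal D$ an element $\hat a$ of $\mathsf{WM}$, and prove:

1. if $a\sim x$, $b\sim y$ and $x\le y$, then $a\le b$;
2. if $a\sim x$, then $\mathrm{Th}(x)\subseteq\mathrm{Th}(a)$;
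3. $a\sim\hat a$ and $\mathrm{Th}(a)\subseteq\mathrm{Th}(\hat a)$.

Parts 1 and 2 follow by evaluating $x$ and $y$ at $\hat d_1,\dots,\hat d_r$, and using part 3 at the argument types. For part 3, define
$$\hat a(\vec y)=\max\{a(\vec d)\mid \vec d\sim\vec z\le\vec y\text{ for some }\vec z\}.$$
If $d_i\sim z_i\le y_i$, then $\mathrm{Th}(y_i)\subseteq\mathrm{Th}(z_i)\subseteq\mathrm{Th}(d_i)$. So if $a$ obeys $(\vec\Phi;c)$ and $\vec y$ obeys $\vec\Phi$, every number in the displayed set is at most $c$. Such a bound exists for each $\vec y$, because $\mathrm{Th}(a)$ and all $\mathrm{Th}(y_i)$ are total. Hence $\hat a$ is well defined and $\mathrm{Th}(a)\subseteq\mathrm{Th}(\hat a)$. It is clearly weakly monotonic. If $\vec d\sim\vec y$, then by part 1 the maximum is attained at $\vec d$. So $a\sim\hat a$.

Each operation is related to itself. By the fundamental lemma of logical relations, an expression has related values under related valuations. Replacing each value $a$ of the counterexample by $\hat a$ therefore gives a counterexample in $\mathsf{WM}$. ∎

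**Theorem 6.7.** *For every $\mathcal O$ and $n\ge4$, the set $\mathrm{Val}_n(\mathcal O)$ is $\Pi^1_{n-1}$.*

*Proof.* Put $k=n-1$. A countable structure with a valuation can be coded by a set of numbers. Being a structure, refuting the constraint, and obeying a bound of order at most $k$ are arithmetical in this code. Being $k$-total is $\Pi^1_{k-1}$. By Lemma 6.6, invalidity is $\Sigma^1_k$. ∎

This completes the proof of Theorem 3.3.

## 7. Consequences and Extensions

*In this section we apply the dichotomy to termination proofs, and show that polymorphism restores decidability for linear constraints.*

### 7.1. Checking Interpretations

**Corollary 7.1.** *Consider the problem whether a given $\mathcal O$-interpretation over $\mathbb N$ satisfies a given requirement of order at most $n$, where $n\ge3$. It is $\Pi^0_1$-complete if $n=3$ or $\mathcal O$ is cap-free, and $\Pi^1_{n-1}$-complete otherwise.*

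*Proof.* Use the two translations of Section 3, and note that max has no cap. ∎

For polynomial interpretations, an error in a claimed termination proof can therefore always be demonstrated by a finite computation, at any order. For interpretations with min the situation is very different.

**Corollary 7.2.** *There are a rule $f(\vec x)\to g(\vec x)$ of order four and a $\{0,1,+,\min\}$-interpretation such that, provably in ZFC, the rule is weakly oriented if and only if every real is constructible.*

*Proof.* The constructible reals form a $\Sigma^1_2$ set [11, Chapter 25]. So the existence of a non-constructible real is a $\Sigma^1_3$ sentence. Apply the construction of Theorem 6.4, whose correctness proof takes place in ZFC, and then the translation of Section 3. ∎

This interpretation is correct in the constructible universe, and incorrect after adding a Cohen real. No arithmetical statement, and so no termination statement about a finite AFS, can change its truth value in this way. Of course the rule itself terminates: the difficulty lies entirely in the proposed proof.

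### 7.2. Polymorphism

Kop and van Raamsdonk [12, Section 10.2] ask for ways to compare terms under all type instantiations. We settle the checking problem in the case of one type variable with pointwise operations. Coercions between the instantiated type and fixed types are not covered.

The *$\rho$-instance* of a constraint is obtained by replacing $\iota$ by the type $\rho$. Numerals are read as constant functionals, and the operations and $\le$ are read pointwise. A constraint is *uniformly valid* if all its instances are valid.

**Definition 7.3 (Refutation).** Let $s,t$ be normal expressions of base type. A *refutation* of $s\le t$ consists of:

- an assignment $v$ of numbers to the occurrences of maximal atoms in $s$ and $t$, under which the layer of $s$ exceeds the layer of $t$;
- for every maximal atom $e=X(\vec a)$ of $s$ and $e'=X(\vec b)$ of $t$ with $v(e)>v(e')$, an index $i$ and a refutation of $s_i\le t_i$, where $a_i=\lambda\vec x.s_i$ and $b_i=\lambda\vec x.t_i$ with $\vec x$ fresh.

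**Theorem 7.4.** *A normal constraint of any order is uniformly valid if and only if it has no refutation. If $\mathcal O\subseteq\{0,1,+,\max,\min\}$, then uniform validity of normal constraints is in coNP.*

*Proof.* Suppose $s\le t$ fails in the $\rho$-instance. Choose arguments for the type $\rho$ at which it fails, and let $v$ give the values of the maximal atoms at these arguments. If $v(X(\vec a))>v(X(\vec b))$, then $a_i\not\le b_i$ for some $i$. So $s_i\le t_i$ fails for some values of $\vec x$. By induction we obtain a refutation.

Conversely, take a refutation, viewed as a tree with nodes $1,\dots,m$ and assignments $v_1,\dots,v_m$. Let each node introduce its own fresh variables. Choose $\rho=\iota\Rightarrow\iota\Rightarrow\iota$, and call $u(j,m-j)$ *coordinate $j$* of $u\in\mathsf{WM}_\rho$. The points $(j,m-j)$ form an antichain. So every vector of coordinates is realised by a least $u$, which depends monotonically on the vector. The operations act coordinatewise.

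We interpret all variables by induction on their order. Let $X(\vec g)$ be the least element whose coordinate $j$ is the maximum of the values $v_j(e)$, where $e$ ranges over the maximal atoms with head $X$ on the left of node $j$ that *pass*. Here $e$ passes if the following holds for every child $k$ of $j$ introduced for $e$, say with index $i$ and variables $\vec x$: coordinate $k$ of $g_i(\vec x)$ is at least the value of the left layer of node $k$ under $v_k$.

We claim that in coordinate $j$, each maximal atom on the left of node $j$ is at least its $v_j$-value, and each one on the right is at most its $v_j$-value. This follows by induction from the leaves. For its own arguments, a left atom passes by the claim for the children. For the arguments of a right atom $e'$, any $e$ with $v_j(e)>v_j(e')$ fails at the child introduced for $e$ and $e'$. At the root, the claim shows that the $\rho$-instance is invalid.

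Finally, distinct nodes of a refutation correspond to distinct pairs of positions in the two sides of the constraint. So there are polynomially many nodes. Once the tree and the outcomes of max and min are fixed, the conditions on each $v_j$ form an integer linear program. Hence the existence of a refutation is in NP. ∎

**Example 7.5.** The constraint $F(x)\le\max(x,F(F(x)))$ is valid: if $F(x)>x$, then $F(F(x))\ge F(x)$. It is not uniformly valid. Assign $1$ to the left atom and $0$ to both right atoms. It remains to refute $x\le F(x)$, which is done by assigning $1$ and $0$. So the case distinction used in [12] depends on the linear order of $\mathbb N$, and does not survive instantiation.

## 8. Conclusion

We have classified the inequalities that arise from weakly monotonic algebras over $\mathbb N$, for all finite sets of computable monotonic operations containing $0$, $1$ and $+$. No checker can be complete beyond order two, even for linear interpretations. Without a cap, finite counterexamples suffice at every order. With a cap, the complexity climbs the analytical hierarchy from order four onwards. For linear constraints, requiring validity at all type instances gives a stronger condition, which can be decided at every order.

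Several questions remain. We have not considered other carriers, such as larger ordinals, or the exact complexity of finding an interpretation. It would also be useful to extend Theorem 7.4 to interpretations that convert between polymorphic and fixed types, since that is what a tool for polymorphic AFSs would need.
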